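# A Short Proof That Edge Predictions Beat Factor 2 for Vertex Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Aamand, Chen, Gollapudi, Silwal, and Wu (ICML 2025) proved that Vertex Cover can be approximated within $2-\Omega\big(\frac{\log\log 1/\varepsilon}{\log 1/\varepsilon}\big)$ if every edge reports, with advantage $\varepsilon$, whether each of its endpoints lies in an optimal cover. We give a short proof based on one rule: *an edge follows the majority vote of its higher-degree endpoint.* Under this rule, every vertex meets at most $\varepsilon$ wrongly decided edges in expectation, and summing over the optimal cover gives the theorem. No repair stage or case analysis of errors is needed. The same estimate yields their guarantees for Weighted Vertex Cover and Maximum Independent Set.

## 1 Introduction

Predictions that are barely better than coin flips can help an algorithm overcome hardness of approximation. Cohen-Addad et al. (2024) showed this for MaxCut, using one noisy bit per vertex. Aamand et al. (2025) attached the bits to edges instead, in the following model.

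**Definition 1.1 (Prediction Model).** Let $G=(V,E)$ be a graph, let $\mathcal C$ be a fixed, unknown vertex cover, and let $0<\varepsilon\le 1/2$. For every edge $e$ and endpoint $v\in e$, the algorithm receives a bit $b_v(e)$ that equals $\mathbf 1[v\in\mathcal C]$ with probability $1/2+\varepsilon$. The bits are independent. Unless stated otherwise, $\mathcal C$ is optimal.

Their main theorem (Theorem 4.1 there) is that such predictions give an approximation ratio below $2$. Vertices of high degree take a majority vote over their bits, and a classical algorithm handles the low-degree remainder.

The obstacle is that wrong votes can far outnumber the vertices of $\mathcal C$. In $K_{d,N}$, with $d$ and $\varepsilon<1/2$ fixed and $N\to\infty$, a constant fraction of the large side votes to join the cover, while the optimum is only $d$. Aamand et al. respond by postponing certain vertices, repairing the result with a $2$-approximation, and bounding each kind of error separately. This suggests a question.

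> *Can the votes be used in such a way that a single estimate controls all the errors?*

**Our Contributions.** They can, if each edge consults only its higher-degree endpoint. In the example, the large side is then never consulted. In general, a vote at a large degree $d$ fails with probability at most $\varepsilon/d$. Each of the $\deg(u)$ edges at a vertex $u$ therefore errs with probability at most $\varepsilon/\deg(u)$. This is Lemma 4.2, our only lemma. Table 1 shows what it replaces.

| Problem | Ratio | Proof of Aamand et al. | Proof here |
|---|---|---|---|
| Vertex Cover | $2-\Omega\big(\frac{\log\log1/\varepsilon}{\log1/\varepsilon}\big)$ | Repair stage and three lemmas, one with a three-case charging argument | Sum Lemma 4.2 over $\mathcal C$ (Theorem 4.1) |
| Weighted Vertex Cover | the same | A separate algorithm with weight tests, and eight lemmas | The same algorithm after standard LP preprocessing (Theorem A.1) |
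| Maximum Independent Set | $\Omega\big(\frac{\varepsilon^2}{\log\log1/\varepsilon}\big)$ | Clean-up stage, Caro–Wei bound, better of two solutions | Sum Lemma 4.2 over $V\setminus\mathcal C$ (Theorem 5.1) |

*Table 1. Both sets of proofs use Hoeffding's inequality and the same prediction-free algorithms for bounded-degree graphs.*

The degree threshold, the majority votes, and the way of combining them with a bounded-degree solver are due to Aamand et al. Our contribution is the edge rule and its analysis. Since their theorem is phrased as a guarantee for a particular algorithm, we also derive the guarantee for that algorithm (Corollary 4.4). We do not treat their results on Set Cover and MaxCut.

**Organization.** Section 2 states the standard tools, and Section 3 discusses earlier work. Section 4 proves the main theorem, and Section 5 treats independent sets. Appendix A adds weights. Appendix B reproduces the known bounded-degree algorithm for Vertex Cover, for the reader's convenience.

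## 2 Preliminaries

A *vertex cover* is a set of vertices meeting every edge. Its complement is an *independent set*, and $\alpha(G)$ denotes the largest size of an independent set. We write $N(X)$ for the set of vertices with a neighbor in $X$, and $G-X$ for the graph with $X$ deleted. Logarithms are natural, and asymptotics in $\varepsilon$ refer to $\varepsilon\to0$.

The main theorem uses the first two facts below. The third is needed only in Section 5.

**Fact 2.1 (Hoeffding, 1963).** If each of $d$ independent bits is correct with probability at least $1/2+\varepsilon$, then the probability that at most $d/2$ of them are correct is at most $e^{-2\varepsilon^2d}$.

**Fact 2.2 (Halperin, 2002).** For all sufficiently large $\Delta$, a randomized polynomial-time algorithm finds, in any graph with nonnegative vertex weights and maximum degree at most $\Delta$, a vertex cover whose expected weight is at most $\rho(\Delta)$ times the optimum. Here
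$$1\le\rho(\Delta)\le 2-\Omega\Big(\frac{\log\log\Delta}{\log\Delta}\Big).$$

**Fact 2.3 (Halldórsson, 1998; 2000).** A randomized polynomial-time algorithm finds, in any graph $H$ of maximum degree at most $\Delta$, an independent set of expected size $\Omega\big(\frac{\log\Delta}{\Delta\log\log\Delta}\big)\cdot\alpha(H)$.

## 3 Related Work

**(Weighted) Vertex Cover.** Without predictions, every constant ratio below $2$ is NP-hard under the Unique Games Conjecture (Khot & Regev, 2008). A recent preprint announces this hardness unconditionally (OpenAI, 2026). Antoniadis et al. (2024) give ratios that depend on the total error of a predicted solution. The closest work to ours is Aamand et al. (2025), whose proof is the only earlier one we know for the theorem considered here.

**Maximum Independent Set.** With one noisy bit per vertex, Braverman et al. (2024) obtain a ratio that depends on the maximum degree. Aamand et al. (2025) remove this dependence using edge predictions. Inequality (1) below is taken from their proof of that result.

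**Degree-Based Fractional Matchings.** Lemma 4.2 rests on the folklore fact that the edge values $1/\max\{\deg(u),\deg(v)\}$ form a fractional matching. McGregor & Vorotnikova (2016) use local fractional matchings of this kind in streaming algorithms.

**Other Uses of Predictions.** Belova et al. (2026) apply predictions to exact exponential algorithms. Li & Hai (2026) use them to propose verifiable reductions of an instance.

## 4 Vertex Cover

We now prove the main theorem of Aamand et al., in the model of Definition 1.1.

**Theorem 4.1.** Algorithm 1 runs in polynomial time and always returns a vertex cover $S$. Moreover,
$$\mathbb E|S|\le\big(\rho(\Delta)+\varepsilon\big)|\mathcal C|\le\Big(2-\Omega\Big(\frac{\log\log1/\varepsilon}{\log1/\varepsilon}\Big)\Big)|\mathcal C|.$$

*Remark.* The proof needs only that each bit is correct with probability *at least* $1/2+\varepsilon$. A large $\varepsilon$ can therefore be replaced by a small absolute constant, and every fixed $\varepsilon>0$ gives a constant ratio below $2$.

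**Algorithm.** Set $\Delta=3\log(1/\varepsilon)/\varepsilon^2$. A vertex is *heavy* if its degree is at least $\Delta$, and *light* otherwise. An edge is *heavy* if it has a heavy endpoint. The *vote* $m_v$ of a heavy vertex $v$ is the majority of its bits $b_v(e)$, with ties resolved to $0$.

> **Algorithm 1: FollowHigherDegree**
>
> 1. For each heavy edge, let $v$ be its endpoint of higher degree, breaking ties by a fixed order. The edge *picks* $v$ if $m_v=1$, and picks its other endpoint if $m_v=0$. Let $S_0$ be the set of picked vertices.
> 2. Compute a vertex cover $S_1$ of $G-S_0$ using Fact 2.2. Return $S=S_0\cup S_1$.

Since $S_0$ covers all heavy edges, $G-S_0$ has maximum degree below $\Delta$. Hence Fact 2.2 applies, and $S$ is a vertex cover.

**Analysis.** Call a heavy edge *bad* if it picks a vertex outside $\mathcal C$.

**Lemma 4.2 (Few Bad Edges).** For every vertex $u$, the expected number of bad edges incident to $u$ is at most $\varepsilon$. This holds whether or not the cover $\mathcal C$ is optimal.

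We first deduce the theorem.

*Proof of Theorem 4.1.* Every vertex of $S_0\setminus\mathcal C$ is picked by a bad edge, each edge picks at most one vertex, and every edge is incident to $\mathcal C$. Summing Lemma 4.2 over $u\in\mathcal C$ thus gives $\mathbb E|S_0\setminus\mathcal C|\le\varepsilon|\mathcal C|$.

The set $\mathcal C\setminus S_0$ is a vertex cover of $G-S_0$. Applying Fact 2.2 conditionally on $S_0$, we obtain
$$\mathbb E|S|\le\mathbb E\Big[|S_0\setminus\mathcal C|+|S_0\cap\mathcal C|+\rho(\Delta)\,|\mathcal C\setminus S_0|\Big]\le\big(\varepsilon+\rho(\Delta)\big)|\mathcal C|. \tag{$*$}$$
Finally, $\log\Delta=\Theta(\log1/\varepsilon)$ and $\varepsilon=o\big(\frac{\log\log1/\varepsilon}{\log1/\varepsilon}\big)$. ∎

*Proof of Lemma 4.2.* Let $v$ be a vertex of degree $d\ge\Delta$. By Fact 2.1 and the inequality $e^{-x}\le1/x$ for $x>0$,
$$\Pr\big[m_v\ne\mathbf 1[v\in\mathcal C]\big]\le e^{-\varepsilon^2d}\cdot e^{-\varepsilon^2d}\le\varepsilon^3\cdot\frac1{\varepsilon^2d}=\frac{\varepsilon}{\deg(v)}. \tag{1}$$

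An edge that follows a correct vote $m_v$ is not bad. Indeed, if $v\in\mathcal C$, the edge picks $v$. If $v\notin\mathcal C$, it picks the other endpoint, which must lie in the cover $\mathcal C$.

Each heavy edge at $u$ follows a heavy vertex of degree at least $\deg(u)$. By (1), it is bad with probability at most $\varepsilon/\deg(u)$. There are at most $\deg(u)$ such edges. ∎

This completes the proof of the main theorem.

**Remark 4.3.** Aamand et al. note that $4$-wise independence suffices, and it does here as well. Independence was used only in (1). A sum of $d$ centered, $4$-wise independent bits has fourth moment at most $d/4+3d(d-1)/16\le d^2$. By Markov's inequality, a vote then fails with probability at most $d^2/(\varepsilon d)^4$. So (1) holds with $\Delta=\varepsilon^{-5}$, and we still have $\log\Delta=\Theta(\log1/\varepsilon)$.

**The Original Algorithm.** The algorithm LearnedVC of Aamand et al. uses the larger threshold $\Delta=100\log(1/\varepsilon)/\varepsilon^2$, for which (1) and Lemma 4.2 remain valid. It *skips* a vertex if that vertex and all its neighbors are heavy and vote $1$. It then builds a set $A$, to which every unskipped heavy vertex contributes itself if it votes $1$, and its neighborhood if it votes $0$. Next it computes a $2$-approximate cover $B$ of the heavy edges missed by $A$. It returns $A\cup B$ together with the cover of $G-(A\cup B)$ given by Fact 2.2.

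We obtain its guarantee by comparison with Algorithm 1. The two extra error terms come from steps that Algorithm 1 omits, and we bound them as Aamand et al. do.

**Corollary 4.4.** LearnedVC returns a vertex cover of expected size at most $(\rho(\Delta)+4\varepsilon)|\mathcal C|$. Its ratio is therefore also $2-\Omega\big(\frac{\log\log1/\varepsilon}{\log1/\varepsilon}\big)$.

*Proof.* By the computation $(*)$ with $A\cup B$ in place of $S_0$, it suffices to bound each of $\mathbb E|A\setminus\mathcal C|$ and $\mathbb E|B|$ by $2\varepsilon|\mathcal C|$.

Form $S_0$ from the same threshold and votes, and let $Z$ be the set of heavy vertices voting $0$. A vertex of $A\setminus N(Z)$ is heavy, votes $1$, and has a light neighbor, so it lies in $S_0$. Since $N(Z\setminus\mathcal C)\subseteq\mathcal C$, it follows that
$$A\setminus\mathcal C\subseteq(S_0\setminus\mathcal C)\cup N(Z\cap\mathcal C).$$
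The first set has expected size at most $\varepsilon|\mathcal C|$, as shown above. So does the second, because by (1) each heavy $v\in\mathcal C$ contributes its $\deg(v)$ neighbors with probability at most $\varepsilon/\deg(v)$.

The set $A$ covers every edge at an unskipped heavy vertex. A heavy edge missed by $A$ thus has a skipped endpoint. Its other endpoint is then heavy, and hence skipped too. So the skipped vertices of $\mathcal C$ cover all these edges. By minimality, each $u\in\mathcal C$ has a neighbor outside $\mathcal C$; fix one. The vertex $u$ is skipped only if this neighbor is heavy and votes wrongly, which has probability at most $\varepsilon$. Hence $\mathbb E|B|\le2\varepsilon|\mathcal C|$. ∎

## 5 Maximum Independent Set

Here the bits predict membership in a fixed maximum independent set $I$. Flipping them gives predictions for the cover $\mathcal C=V\setminus I$, as in Definition 1.1. We recover the guarantee of Theorem 5.4 of Aamand et al.

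**Theorem 5.1.** For $\varepsilon\le1/4$, a polynomial-time algorithm finds an independent set of expected size $\Omega\big(\frac{\varepsilon^2}{\log\log1/\varepsilon}\big)\cdot\alpha(G)$.

*Proof.* Compute $S_0$ as in Algorithm 1, and apply Fact 2.3 to $G-S_0$. A vertex of $I$ enters $S_0$ only through an incident bad edge. By Lemma 4.2, this has probability at most $\varepsilon$. Therefore
$$\mathbb E\,\alpha(G-S_0)\ge\mathbb E|I\setminus S_0|\ge(1-\varepsilon)\,\alpha(G).$$
For $\Delta=3\log(1/\varepsilon)/\varepsilon^2$, the ratio in Fact 2.3 is $\Omega\big(\frac{\varepsilon^2}{\log\log1/\varepsilon}\big)$. ∎

## A Weighted Vertex Cover

Let the vertices have nonnegative weights $w$, and let $\mathcal C$ be a cover of minimum weight. The next result matches Theorem A.1 of Aamand et al.

**Theorem A.1.** A polynomial-time algorithm returns a vertex cover $S$ with
$$\mathbb E\,w(S)\le\big(\rho(\Delta)+2\varepsilon\big)\,w(\mathcal C)\le\Big(2-\Omega\Big(\frac{\log\log1/\varepsilon}{\log1/\varepsilon}\Big)\Big)\,w(\mathcal C).$$

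**Algorithm.** We use a standard preprocessing step (Hochbaum, 1983). Consider the linear program that minimizes $\sum_vw(v)x_v$ over $x\in[0,1]^V$, subject to $x_u+x_v\ge1$ for every edge $uv$. An optimal solution $x\in\{0,\frac12,1\}^V$ can be found in polynomial time (Nemhauser & Trotter, 1975).

Put $P=\{v:x_v=1\}$ and $K=\{v:x_v=\frac12\}$. Run Algorithm 1 on $G[K]$, using the degrees and bits of that subgraph, and using the weights in Step 2. Return its output together with $P$. This is a vertex cover, since every edge not contained in $K$ meets $P$.

*Proof of Theorem A.1.* We first verify the two usual properties of this preprocessing:
$$w(K)\le2w(\mathcal C),\qquad w(P)\le w(\mathcal C\setminus K).$$
The first holds because $w(K)/2\le\sum_vw(v)x_v\le w(\mathcal C)$.

For the second, let $y$ equal $\frac12$ on $K$ and $(x+\mathbf 1_{\mathcal C})/2$ elsewhere. An edge meeting $K$ has both endpoints in $K\cup P$, where $y\ge\frac12$. Every other edge constraint holds by averaging. So $y$ is feasible, and the optimality of $x$ gives
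$$0\le\sum_vw(v)(y_v-x_v)=\tfrac12\big(w(\mathcal C\setminus K)-w(P)\big).$$

The bits on $G[K]$ are predictions for its cover $\mathcal C\cap K$. By Lemma 4.2, each vertex of $K\setminus\mathcal C$ enters $S_0$ with probability at most $\varepsilon$. Hence $\mathbb E\,w(S_0\setminus\mathcal C)\le\varepsilon\,w(K)$. The computation $(*)$, with weights in place of cardinalities, now gives
$$\mathbb E\,w(S)\le w(P)+\varepsilon\,w(K)+\rho(\Delta)\,w(\mathcal C\cap K)\le\big(\rho(\Delta)+2\varepsilon\big)\,w(\mathcal C).\qquad∎$$

## B The Bounded-Degree Solver

Aamand et al. use Fact 2.2 as a black box, as does Section 4. For completeness, we recall Halperin's argument without optimizing its constant. Its rounding step comes from Karger et al. (1998). Nothing in this appendix is new or involves predictions. As is customary, we ignore the finite precision of semidefinite programming.

*Proof of Fact 2.2.* Find unit vectors $z_0$ and $(z_v)_{v\in V}$ that minimize $\sum_vw(v)(1+a_v)/2$, where $a_v=\langle z_0,z_v\rangle$, subject to
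$$\langle z_0-z_u,\;z_0-z_v\rangle=0\quad\text{for every edge }uv.$$
Setting $z_v=z_0$ on a cover and $z_v=-z_0$ elsewhere is feasible, so the minimum is at most the optimal weight $\mathrm{OPT}$. Expanding the constraint gives $\|z_u+z_v\|^2=2(a_u+a_v)$. In particular, $a_u+a_v\ge0$ on every edge.

Define
$$\gamma=\frac{\log\log\Delta}{4\log\Delta},\qquad t=\sqrt{\log\log\Delta},\qquad U=\{v:a_v\ge\gamma\},\qquad M=\{v:|a_v|<\gamma\}.$$
Every edge that misses $U$ lies inside $M$. Draw a standard Gaussian vector $g$, and let $T=\{v\in M:\langle g,z_v\rangle\ge t\}$. Let $J$ consist of the vertices of $T$ with no neighbor in $T$. Since $J$ is independent, $U\cup(M\setminus J)$ is a vertex cover, and we return it.

An edge $uv$ inside $M$ has $\|z_u+z_v\|^2\le4\gamma$, so
$$\Pr[u,v\in T]\le\Pr\big[\langle g,z_u+z_v\rangle\ge2t\big]\le e^{-t^2/(2\gamma)}=\Delta^{-2}.$$
For $v\in M$, the Gaussian tail estimate gives $\Pr[v\in T]=\Theta(e^{-t^2/2}/t)$. A union bound over the neighbors of $v$ then shows, for large $\Delta$, that
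$$\Pr[v\in J]\ge\Omega\Big(\frac1{\sqrt{\log\Delta\,\log\log\Delta}}\Big)-\frac1\Delta\ge2\gamma.$$

It follows that every vertex $v$ is returned with probability at most $(1+a_v)/(1+\gamma)$. On $U$, this bound is at least $1$. On $M$, it is at least $(1-\gamma)/(1+\gamma)\ge1-2\gamma$. All other vertices are never returned. The expected weight is therefore at most $\frac{2}{1+\gamma}\,\mathrm{OPT}\le(2-\gamma)\,\mathrm{OPT}$. ∎
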